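# Personalized PageRank in Undirected Subgraphs: Two Terminals Need a Path, Three Can Need Almost Every Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank Values (PPVs) among $k$ chosen nodes, or terminals, can be preserved exactly by a graph on the terminals and one sink, provided that new edges may be created. We ask how many nodes are needed when only edges of the original undirected graph may be used. We allow any choice of extra nodes, any symmetric reweighting, and any self-loops and sink edges. For two terminals, every shortest path between them can be reweighted to preserve their PPVs exactly. For three terminals and every fixed restart probability, we construct weighted graphs in which omitting a $\delta$ fraction of the nodes forces additive error $\Omega(\delta)$. With four terminals the graphs can be unweighted. The bound is tight up to a constant, as random deletion without reweighting shows. Finally, for large $k$ we construct arbitrarily large graphs in which every subgraph on a small constant fraction of the nodes underestimates some PPV by a factor $k^{\Omega(1)}$.

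## 1. Introduction

Suppose that we study a few nodes of a large social network and want a small graph in which they are related just as they are in the original. Vattani, Chakrabarti and Gurevich (2011) proposed measuring these relationships by Personalized PageRank Values. They showed that, for any set $S$ of terminals, a weighted graph on $S$ and one sink reproduces all PPVs within $S$. This graph generally joins nodes that were not adjacent.

As evidence that new edges are needed, they proved that the best induced subgraph for global PageRank is NP-hard to find, and that a random one can misorder nodes. Neither result excludes the existence of a good small subgraph. One might hope to keep a few well-chosen nodes outside $S$ and reweight their edges to stand in for everything that was discarded.

**The Model.** We consider undirected graphs and undirected samples. A sample may keep any nodes besides $S$ and give any weights to the original edges among them. It may also add self-loops and edges to a sink. This covers every sampler that outputs an induced subgraph, as well as symmetric importance weighting. On an undirected input, the output of Vattani et al. departs from this model only by having new edges.

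**Results.** Constants below may depend on the restart probability $\alpha$, which is arbitrary but fixed.

(1) There are weighted graphs with three terminals, and unweighted graphs with four, in which additive error $\varepsilon$ requires keeping a $1-O(\varepsilon)$ fraction of all nodes. For a fixed number of terminals this is tight (Section 4.1).

(2) For infinitely many $k$, there are arbitrarily large unweighted graphs with $k$ terminals in which keeping only a small constant fraction of the nodes distorts some PPV by a factor $k^{\Omega(1)}$ (Section 4.2).

(3) Three is the least number of terminals for which (1) can hold. For two terminals, any shortest path can be reweighted to give zero error, and $O(\alpha^{-1}\log(1/\varepsilon))$ nodes give error $\varepsilon\le 1/2$ (Section 5.1).

The symmetry requirement is essential to (1). If the two directions of an edge may be weighted independently, the sample size need not depend on the size of the graph (Section 5.2).

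## 2. Related Work

Leskovec and Faloutsos (2006) compared node sampling methods empirically. The closest work to ours is that of Vattani et al. (2011), whose construction is, on undirected graphs, a Schur complement or Kron reduction (Dörfler & Bullo, 2013). Their negative results concern computational hardness and random samples. Ours are unconditional and apply to every choice of nodes and symmetric weights.

Edge sparsification has optimal bounds for undirected graphs (Batson et al., 2012) and Eulerian graphs (Peng et al., 2026), but retains all nodes. Li and Schild (2018) approximate the Schur complement of a Laplacian on $k$ terminals by a reweighted minor with $O(k\log k/\varepsilon^2)$ edges. They use contraction as well as deletion. Our results show that for PPVs, deletion and symmetric reweighting admit no bound in terms of $k$ and $\varepsilon$.

Exact sparsifiers for a fixed number of terminals can require unbounded size for multicommodity flows (Krauthgamer & Mosenzon, 2023) and for nonlinear resistor networks (arXiv:2612.22878). Our bound concerns a linear problem with restricted topology, and it holds at constant error. Query lower bounds for PPVs, such as those of Lofgren et al. (2014), concern the cost of finding information, whereas our sampler knows the entire graph.

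Several ideas in the proofs have precedents. Certifying rigidity by the energy of an equilibrium stress is due to Connelly (1982). Optimal edge weights are dual to Euclidean drawings in the work of Sun et al. (2006) and Göring et al. (2008); we use hyperbolic drawings. Lemma 7 is in the spirit of the theorem that stationary reversible walks on trees move slowly (Naor et al., 2006). Lemma 10 uses the averaging principle of geometric programming (Duffin et al., 1967).

## 3. Preliminaries

Fix $0<\alpha<1$ and put $\beta=1-\alpha$. A *network* has symmetric edge weights $w_{uv}\ge0$, loop weights $\ell_v\ge0$ and sink weights $z_v\ge0$. Let $W$ be the matrix of edge weights with the $\ell_v$ on its diagonal. Let $D$ be the diagonal matrix of degrees $d_v=z_v+\ell_v+\sum_{u\ne v}w_{uv}$, which we require to be positive. The walk moves according to $D^{-1}W$ and otherwise falls into an absorbing sink. With $M=D-\beta W$, the PPVs are

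$$\mathbf p_u(v)=\sum_{j\ge0}\alpha\beta^j\,(D^{-1}W)^j_{uv}=\alpha\,(M^{-1})_{uv}\,d_v .$$

We have $\alpha D\preceq M\preceq 2D$ and

$$f^\top Mf=\sum_{\text{edges }uv}w_{uv}\,(f_u^2+f_v^2-2\beta f_uf_v)+\sum_v(z_v+\alpha\ell_v)f_v^2. \tag{1}$$

In particular, replacing a loop $\ell_v$ by sink weight $\alpha\ell_v$ leaves $M$ unchanged.

The input *graph* $G$ is a network without loops or sink weights. It has a set $S$ of $k$ terminals and a set $U$ of $n$ *inner nodes*. A *subgraph* $H$ is any network with $S\subseteq V(H)\subseteq V(G)$ whose positive-weight edges are edges of $G$. Its edge, loop and sink weights are otherwise arbitrary. Its error is

$$\operatorname{err}(H)=\max_{s,t\in S}\,\bigl|\mathbf p^H_s(t)-\mathbf p^G_s(t)\bigr|.$$

In any network, let the subscript $U$ refer to its inner nodes, and define

$$Q=\beta W_{SS}+\beta^2W_{SU}M_{UU}^{-1}W_{US},\qquad \Lambda=D_S-Q,\qquad \operatorname{vol}(S)=\sum_{s\in S}d_s .$$

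The matrix $\Lambda$ is the Schur complement of $M$ on $S$. Thus, for every $f$,

$$f^\top Mf=f_S^\top\Lambda f_S+r^\top M_{UU}^{-1}r,\qquad r=(Mf)_U. \tag{2}$$

We call $f$ *harmonic* if $r=0$. Each $f_S$ has a unique harmonic extension, and it satisfies $(Mf)_S=\Lambda f_S$.

The matrix of PPVs among terminals is $P=\alpha\Lambda^{-1}D_S$, so

$$F:=D_S^{-1}Q=I-\alpha P^{-1}. \tag{3}$$

Expanding $M_{UU}^{-1}$ as a series shows that $F_{st}=\mathbb E_s[\beta^\tau;\,X_\tau=t]$, where $\tau\ge1$ is the first time at which the walk $X$ is again in $S$. Hence the rows of $F$ sum to at most $\beta$.

We will also use the node removal step of Vattani et al. To remove an inner node $v$, add $\beta w_{xv}w_{vy}/(d_v-\beta\ell_v)$ to $W_{xy}$ for all $x,y\neq v$, and add sink weights to restore the degrees. This is one step of Gaussian elimination on $M$, so it preserves $D_S$ and $Q$.

## 4. Lower bounds for subgraphs

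In this section we show that no choice of weights can compensate for missing nodes. We consider additive error first and multiplicative error afterwards.

### 4.1. Three and four terminals

**Theorem 1.** *For every $0<\alpha<1$ there is $c>0$ such that, for all large $m$, there exist*

*(a) a weighted graph with three terminals and $n=7m$ inner nodes, and*

*(b) an unweighted simple graph with four terminals and $n=4m$ inner nodes,*

*in which every subgraph $H$ omitting $\delta n$ inner nodes has $\operatorname{err}(H)\ge c\,\delta$.*

These graphs have constant diameter, and their inner nodes have at most four neighbors. The weights in (a) depend only on $\alpha$. The terminals have $m$ neighbors each. Some nodes with many neighbors are unavoidable, since otherwise a ball of bounded size around $S$ would give small error.

The dependence on $\delta$ cannot be improved.

**Observation 2.** *For every graph and every integer $\delta n\le n$, some induced subgraph omitting $\delta n$ inner nodes has error at most $k\beta\delta/\alpha$. (Nodes that become isolated receive a sink edge.)*

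*Proof.* Omit a uniformly random set of $\delta n$ inner nodes. Transition probabilities between retained nodes do not decrease. So the walks from $s$ in the two graphs can be coupled to agree until the walk in $G$ enters an omitted node. A walk that stops with probability $\alpha$ before each step makes $\beta/\alpha$ steps on average. The expected largest error in row $s$ is therefore at most $\delta\beta/\alpha$. Sum over $s$. ∎

The idea behind Theorem 1 is to draw $G$ in hyperbolic space as a web of taut strings of equal length, with the edge weights as tensions. The PPVs determine an energy that vanishes only when the web is in equilibrium. Equilibrium fixes the ratios of the weights at each node, and expansion then spreads the weight over the entire graph.

Equip $\mathbb R^{1+q}$ with the form $\langle x,y\rangle=x^0y^0-\sum_{j\ge1}x^jy^j$. We write $|x|$ for the Euclidean norm. Suppose that no two terminals of $G$ are adjacent. A *taut drawing* assigns to each node $v$ a vector $x_v$ so that:

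- **(T1)** $\langle x_v,x_v\rangle=1$ for $v\in U$, and $\beta\langle x_s,x_s\rangle<1$ for $s\in S$.
- **(T2)** $\beta\langle x_u,x_v\rangle=1$ for every edge $uv$.
- **(T3)** For each $v\in U$, the relations $\sum_{u\sim v}c_u(x_v-\beta x_u)=0$ are exactly those in which $(c_u)$ is a multiple of $(w^G_{uv})$.

Theorem 1 will follow from three lemmas.

**Lemma 3.** *There are a weighted graph with three terminals and seven inner nodes, and an unweighted graph with four terminals and four inner nodes, that have taut drawings. In both, each terminal has one edge, of weight $1$, and the inner nodes induce a connected graph with at least two edges outside a spanning tree.*

*Proof.* We first explain how to attach a terminal. Suppose the inner nodes satisfy (T1) and (T2) among themselves. Let $b$ be an inner node for which the vectors $x_b-\beta x_u$, over inner neighbors $u$, are linearly independent. Put

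$$g=\sum_u w_{bu}(x_b-\beta x_u),\qquad x_s=(x_b+g)/\beta,$$

and join $s$ to $b$ with weight $1$. Since $\langle g,x_b\rangle=0$, the new edge satisfies (T2). Since $x_b-\beta x_s=-g$, condition (T3) holds at $b$. Finally, $\beta\langle x_s,x_s\rangle=(1+\langle g,g\rangle)/\beta$, so (T1) holds at $s$ if $\langle g,g\rangle<-\alpha$.

*Four terminals.* Let the inner graph be $K_4$ with unit weights. The $4\times4$ matrix with diagonal entries $1$ and other entries $1/\beta$ has one positive and three negative eigenvalues. It is therefore the Gram matrix of four independent vectors in $\mathbb R^{1+3}$. At each node, $\langle g,g\rangle=-3(1-\beta^2)-6\alpha<-\alpha$. Attach one terminal to each node.

*Three terminals.* The set $\{x\in\mathbb R^{1+2}:\langle x,x\rangle=1,\ x^0>0\}$ is the hyperbolic plane, with $\cosh\operatorname{dist}(x,y)=\langle x,y\rangle$. Define $\lambda>0$ by $\cosh\lambda=1/\beta$. For an inner edge $uv$, condition (T2) says that its length is $\lambda$. In that case $\beta x_u-x_v$ is $\tanh\lambda$ times the unit tangent vector at $x_v$ pointing to $x_u$.

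Take points $o,o'$ at distance $\lambda+\eta$, with $\eta>0$ small, and place five more points:

- $b_3$ lies on one side of the line $oo'$, at distance $\lambda$ from both $o$ and $o'$.
- $b_1$ lies on the other side, at distance $\lambda$ from $o$ and $2\lambda$ from $o'$.
- $b_2$ is the reflection of $b_1$ in the perpendicular bisector of $oo'$.
- $c_1$ is the midpoint of $b_1o'$, and $c_2$ is the midpoint of $ob_2$.

The inner graph consists of the three paths

$$o\,b_1\,c_1\,o',\qquad o\,c_2\,b_2\,o',\qquad o\,b_3\,o'.$$

It has seven nodes and eight edges, all of length $\lambda$.

Each triangle $oo'b_i$ is nondegenerate. Let $\theta_i\in(0,\pi)$ be its angle at $o$. As $\eta\to0$, we have $\theta_1\to\pi$ and $\theta_2\to0$, while $\theta_3$ tends to the angle of an equilateral triangle of side $\lambda$. The angles between consecutive edges at $o$ are $\theta_2+\theta_3$, $\theta_1-\theta_2$ and $2\pi-\theta_1-\theta_3$. For small $\eta$ all three lie in $(0,\pi)$. The three tangent vectors at $o$ thus have a unique relation up to scale, with positive coefficients $w_1,w_2,w_3$ on the directions toward $b_1,b_2,b_3$.

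Give weight $w_1$ to $ob_1$ and $o'b_2$, weight $w_3$ to $ob_3$ and $o'b_3$, and weight $w_2$ to the other four edges. Then (T3) holds at $o$, and at $o'$ by symmetry. It holds at $c_1$ and $c_2$, where two opposite directions carry equal weights. At each $b_i$ the two directions are independent, so $g$ is a nonzero tangent vector and $\langle g,g\rangle<0$. Scale $w_1,w_2,w_3$ up until $\langle g,g\rangle<-\alpha$ at all three $b_i$, and attach a terminal to each. ∎

Given a taut drawing of $G$, define the *energy* of a subgraph $H$ by

$$\Phi(H)=\operatorname{vol}(S)-\sum_{s,t\in S}Q_{st}\langle x_s,x_t\rangle .$$

Here and in the next two lemmas, unmarked weights and matrices belong to $H$. Let $h$ be the harmonic extension in $H$ of $(x_s^0)_{s\in S}$. Put $\rho_s=1$ at terminals and $\rho_v=h_v/x_v^0$ at inner nodes of $H$, noting that $|x_v^0|\ge1$ by (T1). Finally, let $y_v=\rho_vx_v$ and $r_v=\sum_uM_{vu}y_u$.

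**Lemma 4.** *We have $\Phi(G)=0$, and every subgraph $H$ satisfies*

$$\Phi(H)\ge\sum_{\text{edges }uv}w_{uv}(\rho_u-\rho_v)^2+\sum_{v\text{ inner}}\Big[(z_v+\alpha\ell_v)\rho_v^2+\frac{|r_v|^2}{2d_v}\Big]+\sum_{s\in S}\Big[z_s+\bigl(1-\beta\langle x_s,x_s\rangle\bigr)\ell_s\Big].$$

*Proof.* Let $r^j$ be the vector of $j$-th coordinates of the $r_v$ at inner nodes. Coordinate $0$ of $y$ is $h$, so $r^0=0$. Applying (2) to each coordinate of $y$ and using $\Lambda=D_S-Q$ gives

$$\Phi(H)=\sum_{u,v}M_{uv}\langle y_u,y_v\rangle+\sum_sd_s\bigl(1-\langle x_s,x_s\rangle\bigr)+\sum_{j\ge1}(r^j)^\top M_{UU}^{-1}r^j .$$

Expand the first sum by (1), and distribute the second over the edges, loop and sink weight at each terminal. By (T1) and (T2), an inner edge $uv$ contributes $w_{uv}(\rho_u-\rho_v)^2$. An edge $sv$ at a terminal contributes

$$w_{sv}\bigl(\langle x_s,x_s\rangle+\rho_v^2-2\rho_v+1-\langle x_s,x_s\rangle\bigr)=w_{sv}(1-\rho_v)^2 .$$

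Loops and sink weights contribute exactly the stated terms. The last sum is at least $\sum_v|r_v|^2/(2d_v)$ because $M\preceq2D$.

For $H=G$, the drawing is harmonic by (T3). So $\rho\equiv1$, all inner $r_v$ vanish, and every contribution is zero. ∎

We now enlarge the graphs of Lemma 3. By Friedman (2008), for every large $m$ there are permutations $\pi_1,\pi_2$ of $[m]$ whose associated 4-regular multigraph has second eigenvalue at most $7/2$. Equivalently, for every $b\in\mathbb R^m$ with mean $\bar b$,

$$\sum_{j=1}^2\sum_i(b_i-b_{\pi_j(i)})^2\ge\tfrac12\sum_i(b_i-\bar b)^2. \tag{4}$$

Start from either graph of Lemma 3 and replace each inner node $v$ by copies $(v,i)$, $i\in[m]$. Replace each inner edge by a perfect matching of the same weight. Use $\pi_1$ and $\pi_2$ for two edges outside a spanning tree, and the identity for all others. Join each terminal to all copies of its neighbor, with weight $1$. Call the result $G_m$.

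Placing $(v,i)$ at $x_v$ gives a taut drawing of $G_m$. The walk on $G_m$ projects to the walk on the original graph, so its matrix $P$ does not depend on $m$. Below, $\lesssim$ hides constants that depend only on $\alpha$.

**Lemma 5.** *If a subgraph $H$ of $G=G_m$ omits $\delta n>0$ inner nodes, then $\delta\operatorname{vol}(S)\lesssim\Phi(H)$.*

*Proof.* Write $\Phi=\Phi(H)$ and $\sigma_v=z_v+\ell_v$. Lemma 4 and the strict inequality in (T1) give

$$\sum_{\text{edges }uv}w_{uv}(\rho_u-\rho_v)^2+\sum_{v\in V(H)}\sigma_v\rho_v^2+\sum_{v\text{ inner}}\frac{|r_v|^2}{d_v}\lesssim\Phi. \tag{5}$$

At an inner node $v$ of $H$, let $g_v=\sum_uw_{uv}(x_v-\beta x_u)$, summed over all neighbors. Then

$$\rho_vg_v=r_v-\beta\sum_uw_{uv}(\rho_v-\rho_u)x_u-(z_v+\alpha\ell_v)\rho_vx_v .$$

The vectors $x_u$ are bounded, $v$ has at most four neighbors, and $w_{uv},\sigma_v\le d_v$. So (5) implies

$$\sum_{v\text{ inner}}\rho_v^2\,|g_v|^2/d_v\lesssim\Phi. \tag{6}$$

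For each edge $e$ of $G$ let $\omega_e=w_e/w_e^G$, which is $0$ if $e$ is absent from $H$. Let $\mu_v=d_v/d_v^G$. By (T3), the kernel of the linear map $(\omega_e)_{e\ni v}\mapsto g_v$ consists of the constant vectors. At most seven different such maps occur. Hence each $\omega_e$ at $v$ is within $O(|g_v|)$ of the $w^G$-weighted average of these values, which equals $\mu_v-\sigma_v/d_v^G$. It follows that

$$(\sqrt{\omega_e}-\sqrt{\mu_v})^2\le(\omega_e-\mu_v)^2/\mu_v\lesssim|g_v|^2/d_v+\sigma_v .$$

Put $a_v=\rho_v\sqrt{\mu_v}$ at retained inner nodes, and $a_v=\rho_v=0$ at omitted ones. By (5) and (6),

$$\sum_{v\in U}\sum_{e\ni v}(a_v-\rho_v\sqrt{\omega_e})^2\lesssim\Phi, \tag{7}$$

where the sums now range over $G$. Omitted nodes contribute zero.

For an inner edge $e=uv$ of $G$,

$$a_u-a_v=(a_u-\rho_u\sqrt{\omega_e})+\sqrt{\omega_e}(\rho_u-\rho_v)+(\rho_v\sqrt{\omega_e}-a_v).$$

So the sum of $(a_u-a_v)^2$ over all inner edges of $G$ is $O(\Phi)$.

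Fix an inner node $v_0$ of the original graph and let $b_i=a_{(v_0,i)}$. Following the spanning tree gives $\sum_i(a_{(v,i)}-b_i)^2\lesssim\Phi$ for every $v$. The two special matchings then show that the left side of (4) is $O(\Phi)$. Therefore $\sum_{v\in U}(a_v-\bar b)^2\lesssim\Phi$. The omitted nodes alone contribute $\delta n\bar b^2$ to this sum, and so

$$\sum_{v\in U}a_v^2\le 2\sum_{v\in U}(a_v-\bar b)^2+2n\bar b^2\lesssim\Phi/\delta. \tag{8}$$

Finally, an edge $e=sv$ at a terminal has $w_e=\omega_e$ and

$$\sqrt{\omega_e}=\sqrt{\omega_e}(1-\rho_v)+(\rho_v\sqrt{\omega_e}-a_v)+a_v .$$

By (5), (7) and (8), these edges have total weight $O(\Phi/\delta)$. Also $\sum_s\sigma_s\lesssim\Phi$ by (5). ∎

*Proof of Theorem 1.* Take $G=G_m$. All entries of $F^G$ are positive. Since $Q$ is symmetric, any network with positive $F$ has $d_t/d_s=F_{st}/F_{ts}$. For such a subgraph,

$$\frac{\Phi(H)}{\operatorname{vol}(S)}=1-\sum_{s}\frac{\sum_tF_{st}\langle x_s,x_t\rangle}{\sum_tF_{st}/F_{ts}} .$$

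By (3), the right side is a rational function $\Psi(P)$. Neither $\Psi$ nor $P^G$ depends on $m$, and $\Psi(P^G)=0$ by Lemma 4. Choose $\varepsilon_0>0$ so that, within entrywise distance $\varepsilon_0$ of $P^G$, the matrix $F$ is defined and positive and $\Psi$ is Lipschitz. If $\operatorname{err}(H)\le\varepsilon_0$, Lemma 5 gives $\delta\lesssim\Psi(P^H)\lesssim\operatorname{err}(H)$. Otherwise $\operatorname{err}(H)>\varepsilon_0\ge\varepsilon_0\delta$. ∎

### 4.2. Many terminals

Theorem 1 does not exclude small subgraphs that are correct up to a constant factor. The next result does.

**Theorem 6.** *For every $0<\alpha<1$ there are $c,\kappa>0$ with the following property. For infinitely many $k$, there are connected unweighted graphs with $k$ terminals and arbitrarily large $n$ in which every subgraph $H$ with at most $cn$ inner nodes has*

$$\mathbf p^H_s(t)\le k^{-\kappa}\,\mathbf p^G_s(t)\qquad\text{for some }s,t\in S.$$

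Since $n$ is arbitrarily large compared with $k$, the subgraph can afford a shortest path between every two terminals. The obstacle is that a small subgraph of an expander is sparse, and a walk on a sparse graph backtracks often under any symmetric weights.

**Lemma 7.** *Suppose each edge of a network can be assigned to one of its endpoints so that no node receives more than $a\ge1$ edges. Let $\theta=\alpha/(16a)$. For every integer $R\ge1$, some terminal $s$ satisfies*

$$\sum_{t\in S:\ \operatorname{dist}(s,t)\ge R}\mathbf p_s(t)\le\frac2\theta\,\beta^R(1-\theta)^{R-1}.$$

*Proof.* Replacing loops by sink weights preserves $M$ and multiplies each degree by at least $\alpha$. It therefore suffices to prove, for loopless networks, the bound multiplied by $\alpha$.

Consider functions on ordered adjacent pairs, with inner product $(f,g)=\sum_{(u,v)}w_{uv}f(u,v)g(u,v)$. Define

$$(Kg)(u,v)=\sum_x\frac{w_{vx}}{d_v}\,\beta^{\mathbf 1[x=u]}\,g(v,x).$$

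We claim that $(g,Kg)\le1-\theta$ whenever $g\ge0$ and $(g,g)=1$. Put

$$\phi_v^-=\sum_u\frac{w_{uv}}{d_v}g(u,v),\qquad\phi_v^+=\sum_u\frac{w_{uv}}{d_v}g(v,u),\qquad\phi_v=\frac{\phi_v^-+\phi_v^+}2,$$

$$\eta=1-\sum_vd_v\phi_v^2,\qquad\xi=\sum_{(u,v)}\frac{w_{uv}^2}{d_v}\,g(u,v)g(v,u).$$

Then $(g,Kg)=\sum_vd_v\phi_v^-\phi_v^+-\alpha\xi\le1-\eta-\alpha\xi$. Expanding squares gives

$$0\le\tfrac12\sum_{(u,v)}w_{uv}\bigl[(g(u,v)-\phi_u)^2+(g(u,v)-\phi_v)^2\bigr]=\eta-\sum_vz_v\phi_v^2\le\eta. \tag{9}$$

For an edge $e$, let $v(e)$ be its assigned endpoint, and let $g_e\le g_e'$ be the values of $g$ on its two orientations. For every real $\phi$,

$$\phi g_e\ge\tfrac14(g_e^2+g_e'^2)-\tfrac12\bigl[(g_e-\phi)^2+(g'_e-\phi)^2\bigr],$$

because $2\phi g_e=\phi^2+g_e^2-(g_e-\phi)^2$ and $\phi^2\ge g_e'^2/2-(g'_e-\phi)^2$. Summing with (9) and applying Cauchy–Schwarz,

$$\tfrac14-\eta\le\sum_ew_eg_e\phi_{v(e)}\le\Big(\sum_e\frac{w_e^2g_e^2}{d_{v(e)}}\Big)^{1/2}\Big(\sum_ed_{v(e)}\phi_{v(e)}^2\Big)^{1/2}\le\sqrt{a\xi}.$$

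Hence $a\xi\ge\frac1{16}-\frac\eta2$, so $\eta+\alpha\xi\ge\theta$. This proves the claim.

Since $K$ has nonnegative entries, its numerical radius is at most $1-\theta$. Berger's power inequality (see Pearcy, 1966) implies that an operator of numerical radius $\nu$ has $j$-th power of norm at most $2\nu^j$. Thus $\|K^j\|\le2(1-\theta)^j$.

Consider a walk $v_0,\dots,v_T$ with $b$ backtracks, that is, $b$ indices with $v_{i+1}=v_{i-1}$. It visits at most $T+1-b$ nodes. If its ends are at distance at least $R$, then $T\ge R+b$ and $\beta^T\le\beta^R\beta^b$. Let $f_{\rm out}$ and $f_{\rm in}$ indicate the pairs that start in $S$ and that end in $S$, respectively. Each has squared norm at most $\operatorname{vol}(S)$. Summing over walks,

$$\sum_{s\in S}d_s\sum_{\substack{t\in S\\ \operatorname{dist}(s,t)\ge R}}\mathbf p_s(t)\le\alpha\beta^R\sum_{T\ge R}(f_{\rm out},K^{T-1}f_{\rm in})\le\frac{2\alpha}\theta\,\beta^R(1-\theta)^{R-1}\operatorname{vol}(S).$$

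Averaging over $s$ finishes the proof. ∎

*Proof of Theorem 6.* Choose $\Delta$ so that $\Delta-1$ is a prime congruent to $1$ modulo $4$, and so large that $\theta=\alpha/(64\sqrt\Delta)$ is at least $4/(\Delta-1)$. We use two published results.

- For infinitely many $k$ there is a connected $\Delta$-regular graph $X$ on $k$ nodes with second largest adjacency eigenvalue at most $2\sqrt{\Delta-1}$ and girth $\Omega(\log_\Delta k)$ (Lubotzky et al., 1988).
- Every $\Delta$-regular graph has a 2-fold cover whose new eigenvalues are all at most $2\sqrt{\Delta-1}$ (Marcus et al., 2015).

Together they give arbitrarily large covers $Y$ of $X$ with second eigenvalue at most $2\sqrt{\Delta-1}$. Form $G$ from $Y$ by adding one terminal for each node of $X$, adjacent to all nodes above it.

Let $j$ be half the girth of $X$, rounded down, and let $R=j+2$. Consider a walk that leaves a terminal $s$, makes $j$ non-backtracking steps in $Y$, and moves to a terminal $t$. The nodes of $X$ corresponding to $s$ and $t$ are at distance $j$. Any $s$–$t$ path in $G$ needs at least $j$ edges of $Y$ and two terminal edges, so $\operatorname{dist}_G(s,t)\ge R$. Therefore every terminal $s$ satisfies

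$$\sum_{t\in S:\ \operatorname{dist}_G(s,t)\ge R}\mathbf p^G_s(t)\ge\frac{\alpha\beta^R}{\Delta+1}\Big(\frac{\Delta-1}{\Delta+1}\Big)^j\ge\frac{\alpha\beta^R}{\Delta+1}\,e^{-\theta j/2}.$$

Let $c=1/\sqrt\Delta$. By the eigenvalue bound, every set of at most $cn$ nodes of $Y$ induces average degree at most $c\Delta+2\sqrt\Delta=3\sqrt\Delta$. Repeatedly remove a node of minimum degree from the inner graph of $H$, and assign to it its remaining edges and its terminal edge. This shows that Lemma 7 applies to $H$ with $a=4\sqrt\Delta$.

Distances in $H$ are at least those in $G$. Comparing the two sums, we find $s,t$ with

$$\frac{\mathbf p^H_s(t)}{\mathbf p^G_s(t)}\le\frac{2(\Delta+1)}{\alpha\theta}\,e^{-\theta j/2}.$$

Since $j=\Omega(\log_\Delta k)$, this is at most $k^{-\kappa}$ for some $\kappa>0$ and all large $k$. ∎

## 5. Preserving PPV

Theorem 1 rests on three assumptions: no new edges, at least three terminals, and symmetric weights. Vattani et al. showed that the first cannot be dropped. Here we show the same for the other two.

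### 5.1. Two terminals

**Theorem 8.** *Let $G$ be a connected weighted undirected graph and let $S=\{s,t\}$. Every $s$–$t$ path with the fewest edges can be given edge, loop and sink weights so that its error is zero.*

The number of nodes is optimal, since an exact subgraph must connect $s$ to $t$. The proof splits $G$ into trees along one harmonic function, shortens the trees to paths, and replaces the paths by their geometric mean.

For a network with terminals $s,t$, define

$$C=Q_{st},\qquad A_1=Q_{ss},\qquad A_2=Q_{tt},\qquad A_3=\beta d_s-Q_{ss},\qquad A_4=\beta d_t-Q_{tt}.$$

These five nonnegative numbers determine $P$ and scale linearly with the weights. The bound on the row sums of $F$ gives $A_3,A_4\ge C$. Adding loop weight $x$ at $s$ raises $A_1$ by $\beta x$, adding sink weight $x$ at $s$ raises $A_3$ by $\beta x$, and neither changes the other numbers. The same holds at $t$ for $A_2$ and $A_4$.

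It thus suffices to find weights on the given path, forming a network $H_0$, with

$$A_i(H_0)/C(H_0)\le A_i(G)/C(G)\qquad(i=1,\dots,4). \tag{10}$$

We then scale $H_0$ to match $C$, and raise each $A_i$ to its value in $G$.

Let $L$ be the length of the path. If $L=1$, the bare edge has $A_1=A_2=0$ and $A_3=A_4=C$, so (10) holds. Assume from now on that $L\ge2$. A *plain path* is a network on an $s$–$t$ path of length $L$, with positive edge weights, no loops, and sink weights only at inner nodes. Any plain path can be placed on the given path, so the next two lemmas imply (10).

**Lemma 9.** *There are plain paths $N_1,\dots,N_J$ such that $\sum_jA_i(N_j)\big/\sum_jC(N_j)\le A_i(G)/C(G)$ for all $i$.*

*Proof.* Unmarked quantities refer to $G$. As $W_{SS}=0$, the matrix $Q$ is positive semidefinite, so $A_1A_2\ge C^2>0$. Let $f$ be harmonic with $f_s=C$ and $f_t=-A_1$. Consider the cone of nonnegative weightings $w'$ of the edges of $G$ such that

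$$\sum_uw'_{uv}(f_v-\beta f_u)=0\qquad\text{for all }v\in U. \tag{11}$$

It contains $w$. Write $w$ as a finite sum of nonzero vectors on extreme rays, and let $N_j$ be the corresponding networks, with isolated inner nodes dropped. A terminal may be isolated in $N_j$; the formulas for $Q$ and $\Lambda$ still apply.

The forms (1) of the $N_j$ add up to that of $G$. Minimizing over the inner values, (2) gives $\Lambda\succeq\sum_j\Lambda(N_j)$. Since $f$ is harmonic in every $N_j$, we also have $\Lambda f_S=\sum_j\Lambda(N_j)f_S$. Degrees add, so $\sum_jQ(N_j)-Q$ is positive semidefinite and annihilates $(C,-A_1)^\top$. Hence, for some $\gamma\ge0$,

$$\sum_jQ(N_j)=Q+\gamma\begin{pmatrix}A_1^2&A_1C\\A_1C&C^2\end{pmatrix}.$$

Passing from $G$ to the sum over $j$ therefore multiplies $C$ and $A_1$ by $1+\gamma A_1$. It multiplies $A_2$ by at most that factor, because $C^2\le A_1A_2$. It does not increase $A_3$ or $A_4$. The required inequalities thus hold for the $N_j$, and they still hold after discarding those with $C(N_j)=0$.

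Each remaining $N_j$ contains an $s$–$t$ path. Let $U'$ be the component of its inner graph that contains the interior of this path. The edges meeting $U'$ satisfy (11) on their own, so by extremality they are all the edges of $N_j$. Extremality also implies that the solutions of (11) supported on these edges form a line. There are only $|U'|$ relevant equations, so there are at most $|U'|+1$ edges. As $N_j$ is connected and has $|U'|+2$ nodes, it is a tree.

The $s$–$t$ path in this tree has length at least $L$. Apply node removal to inner leaves, and then to inner nodes with two neighbors, until a path of length $L$ remains. Convert inner loops to sink weights. None of this changes the five numbers. Finally, delete any loops and sink weights at $s$ and $t$, which preserves $C$ and does not increase any $A_i$. ∎

**Lemma 10.** *For any plain paths $N_1,\dots,N_J$ there is a plain path $H_0$ with $A_i(H_0)/C(H_0)\le\sum_jA_i(N_j)\big/\sum_jC(N_j)$ for all $i$.*

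*Proof.* Let a plain path have edge weights $w_1,\dots,w_L$, listed from $s$, and sink weights $z_1,\dots,z_{L-1}$. The matrix $B=M_{UU}$ is tridiagonal. Let $B'$ be $B$ without its first row and column. By Cramer's rule,

$$C=\frac{\beta^Lw_1\cdots w_L}{\det B},\qquad A_1=\frac{\beta^2w_1^2\det B'}{\det B},\qquad A_3=\frac{\beta w_1\det(B-\beta w_1e_1e_1^\top)}{\det B}.$$

By (1), both $B'$ and $B-\beta w_1e_1e_1^\top$ are sums of fixed positive semidefinite matrices, each multiplied by one of the variables. In the latter, the coefficient of $w_1$ is $\alpha e_1e_1^\top$. By Cauchy–Binet, both determinants are polynomials with nonnegative coefficients. The same reasoning applies at $t$. Thus each $A_i/C$ is a nonnegative combination of monomials, in which only edge weights can have negative exponents.

Put $\nu_j=C(N_j)/\sum_{j'}C(N_{j'})$. Let each weight of $H_0$ be the $\nu$-weighted geometric mean of the corresponding weights of the $N_j$. Applying the arithmetic–geometric mean inequality to each monomial,

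$$\frac{A_i(H_0)}{C(H_0)}\le\sum_j\nu_j\frac{A_i(N_j)}{C(N_j)}=\frac{\sum_jA_i(N_j)}{\sum_jC(N_j)}.$$

This proves the lemma and Theorem 8. ∎

**Corollary 11.** *For two terminals and $0<\varepsilon<1$, every graph has a subgraph with at most $2+\alpha^{-1}\ln(1/\varepsilon)$ nodes and error at most $\varepsilon$.*

*Proof.* If $\operatorname{dist}(s,t)\le\alpha^{-1}\ln(1/\varepsilon)$, apply Theorem 8 to the component containing $s$ and $t$. Otherwise $\mathbf p_s(t)$ and $\mathbf p_t(s)$ are at most $\beta^{\operatorname{dist}(s,t)}\le\varepsilon$, and we keep only $s$ and $t$, with no edge. A loop and a sink edge can give each diagonal PPV any value in $[\alpha,1]$, so both can be matched. ∎

### 5.2. Asymmetric weights

The following is a routine application of Carathéodory's theorem, included to mark the scope of Theorem 1.

**Observation 12.** *If the two directions of each edge may be weighted independently, then error $\varepsilon\in(0,1)$ is achievable with at most $k(k+2)^{T}$ nodes, where $T=\lceil\alpha^{-1}\ln(1/\varepsilon)\rceil$.*

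*Proof.* The vectors $\mathbf p_v|_S\in\mathbb R^k$ are the unique solution of

$$\mathbf p_v|_S=\alpha\,\mathbf e_v|_S+\beta\sum_u\frac{w_{vu}}{d_v}\,\mathbf p_u|_S .$$

Each average can be rewritten using at most $k+1$ neighbors, and the resulting directed graph has the same solution. Keep the nodes within $T$ steps of $S$ in this graph, and redirect arcs leaving this set to the sink. Only walks longer than $T$ are affected, so the error is at most $\beta^T\le\varepsilon$. ∎

## Conclusions

For undirected samples, the new edges in the construction of Vattani et al. cannot be traded for extra nodes or better weights. With new edges, $k$ nodes and a sink suffice. Without them, two terminals need only a shortest path, while three can require a $1-O(\varepsilon)$ fraction of the graph. With many terminals, even a constant fraction of the graph can leave polynomial distortion. We have not determined how the constants depend on $\alpha$, or whether the sharp bound of Theorem 1 holds for three terminals in unweighted graphs.
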